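\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\RE}{Re}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\D}{\mathbb D}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}

\begin{document}

\title{\bf Optimal Entropic Uncertainty Principle in Pairs and Families of Laguerre Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:\quad
The uncertainty principle of Xiong, Chai and Zhang bounds the total sparsity of a transfer function in two orthonormal rational function bases from below by $2/\mu$, where $\mu$ is the mutual coherence.
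This paper determines how far the bound can be raised for Laguerre bases, including the pulse basis, when sparsity is measured by the exponential of the coefficient entropy.
We prove that for every normalized transfer function in $H_2$ there is one first-order system whose coefficient entropy is no larger in all Laguerre bases simultaneously.
This gives the exact minimum of every positively weighted sum of the entropies in finitely many Laguerre bases with real or complex poles.
For a pair, the constant $2$ is replaced by an explicit optimal constant $c(\mu)$, which increases to $e$ as $\mu$ decreases to $0$.
For two or more distinct poles, the minimizer among rational transfer functions is unique up to a unimodular factor.

\medskip
\noindent{\bf Key words}:\quad sparse system representation; Laguerre bases; entropic uncertainty principle; optimal constant.

\section{Introduction}

A signal which needs many coefficients in one orthonormal basis may need few in another. Uncertainty principles limit how short the two descriptions can be at the same time. For two orthonormal bases of $\mathbb R^n$ with mutual coherence $\mu$, the coefficient vectors $\alpha,\beta$ of a nonzero signal satisfy
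$$
\|\alpha\|_0+\|\beta\|_0\ge 2/\mu .
$$
This inequality of Elad and Bruckstein [3], which followed the work of Donoho, Stark and Huo [1], [2], is the basis of the uniqueness theory for sparse representations in concatenated bases.

In system identification the natural bases consist of orthonormal rational functions (ORFs). The simplest are the Laguerre bases, which have one adjustable pole [4], [5]. Expansions in such bases are usually infinite, so counting nonzero coefficients gives little information. Xiong, Chai and Zhang [6] therefore introduced the $\varepsilon$-0 norm, which counts the nonzero coefficients that remain when a tail of $l_1$ norm at most $\varepsilon$ is removed. For a transfer function of unit norm and any two ORF bases they proved
\begin{equation}\label{XCZ}
\Big(\sqrt{\|\alpha\|_{0(\varepsilon)}}+\varepsilon\Big)^2+\Big(\sqrt{\|\beta\|_{0(\varepsilon)}}+\varepsilon\Big)^2\ge\frac2\mu .
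\end{equation}
In [7] they applied it to the pulse basis paired with a Takenaka--Malmquist basis.

Each term on the left of (\ref{XCZ}) is at least the exponential of the entropy of the squared coefficients. Thus (\ref{XCZ}) also follows from the entropic inequality of Maassen and Uffink [8], whose refinements and equality cases in finite dimensions are studied in [9], [10]. These results do not use the rational structure of the bases. This leaves two questions. What is the exact bound for Laguerre bases? And what replaces it when several poles are used together?

Exact entropic bounds are known in some related settings. For the Fourier transform, Gaussians are optimal by Beckner's theorem [11], and a sharp relation for four fractional Fourier transforms was obtained recently in [12]. For operators, a sharp noncommutative Hausdorff--Young inequality is given in [13], and Gaussian inputs are shown in [14] to maximize the output Schatten norms of a Gaussian map. One entanglement entropy is minimized under a quadratic constraint or penalty in [15], [16]. To our knowledge the exact bound has not been given even for two Laguerre bases, and these operator results do not cover the sums of three or more entropies needed below.

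Our proof represents coefficient sequences by diagonal operators, through the standard two-oscillator model of $SU(1,1)$, and minimizes over all operators. It builds on two earlier ideas. One is to rotate two copies of an extremizer into each other, as in Lieb's work on Gaussian kernels [17] and in [18]. The other is the second-order analysis by which Gour and Friedland [19] proved local additivity of the minimum output entropy in finite dimensions. The useful point here is that their estimate is linear in the entropy. It can therefore be summed over any number of bases and then applied to the infinitesimal rotation. No global additivity theorem is required.

The contributions of this paper are:

$\bullet$ The exact minimum over the unit sphere of $H_2$ of any positively weighted sum of coefficient entropies in finitely many Laguerre bases, with all rational minimizers when there are at least two poles.

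$\bullet$ A comparison theorem: for each normalized transfer function, a single first-order system has no larger entropy in any Laguerre basis.

$\bullet$ The replacement of $2$ in (\ref{XCZ}) by a constant $c(\mu)\in(2,e)$ for pairs of distinct Laguerre bases. This constant is optimal for the entropic measure of sparsity.

Section 2 states the uncertainty principles. Section 3 puts a change of Laguerre basis in operator form. Section 4 gives the lower bound for operators, which is proved in Section 5. Section 6 concludes, and the remaining proofs are in Appendices A--C.

\section{Uncertainty principle for transfer functions in Laguerre bases}

Let $H_2$ be the space of transfer functions $H(z)=\sum_{k\ge0}h_kz^{-k}$ with complex coefficients and $\|H\|^2=\sum|h_k|^2<\infty$. Inner products are linear in the first argument. For a pole $a$ in the open unit disc $\D$, the Laguerre basis is
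$$
\phi^a_k(z)=\frac{\sqrt{1-|a|^2}}{1-az^{-1}}\left(\frac{z^{-1}-\bar a}{1-az^{-1}}\right)^k,\qquad k=0,1,\ldots
$$
The choice $a=0$ gives the pulse basis. We write $\alpha^a(H)=(\langle H,\phi^a_k\rangle)_{k\ge0}$. The strictly proper convention differs only by a common factor $z^{-1}$.

\begin{definition}
Let $\eta(x)=-x\log x$, with $\eta(0)=0$. The entropy and the effective support size of a sequence with $\|\alpha\|_2=1$ are
$$
\Ent(\alpha)=\sum_k\eta(|\alpha_k|^2)\in[0,\infty],\qquad \|\alpha\|_\eff=e^{\Ent(\alpha)} .
$$
For $\|H\|=1$ we put $\Ent_a(H)=\Ent(\alpha^a(H))$.
\end{definition}

A unit sequence with $s$ nonzero entries of equal modulus has $\|\alpha\|_\eff=s$. For a unit sequence in $l_1$, the Jensen and Cauchy--Schwarz inequalities give
\begin{equation}\label{compare}
\|\alpha\|_\eff\le\|\alpha\|_1^2\le\Big(\sqrt{\|\alpha\|_{0(\varepsilon)}}+\varepsilon\Big)^2 .
\end{equation}
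Here $\|\alpha\|_{0(\varepsilon)}$ is the number of nonzero $\alpha_k$ with $k<K$, where $K$ is the least index such that $\sum_{k\ge K}|\alpha_k|\le\varepsilon$.

\begin{definition}
The normalized first-order system with pole $w\in\D$, and the hyperbolic distance between two poles, are
$$
K_w(z)=\frac{\sqrt{1-|w|^2}}{1-wz^{-1}},\qquad d(w,a)=\artanh\left|\frac{w-a}{1-\bar aw}\right| .
$$
For $t\ge0$ let $E(t)=\cosh^2t\,\log\cosh^2t-\sinh^2t\,\log\sinh^2t$.
\end{definition}

\begin{lemma}\label{basic}
(1) $\Ent_a(K_w)=E(d(w,a))$.

(2) $E$ is a strictly convex increasing bijection of $[0,\infty)$, and $E'(t)\to2$ as $t\to\infty$. The function $w\mapsto E(d(w,a))$ is convex along hyperbolic geodesics.

(3) The mutual coherence $\mu=\sup_{k,l}|\langle\phi^a_l,\phi^b_k\rangle|$ equals $1/\cosh d(a,b)$.
\end{lemma}

\begin{proof}
The reproducing property of $K_w$ gives
\begin{equation}\label{kernel}
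\alpha^a_k(K_w)=\frac{\sqrt{(1-|a|^2)(1-|w|^2)}}{1-\bar aw}\left(\frac{w-a}{1-\bar aw}\right)^k .
\end{equation}
The squared moduli form a geometric distribution with ratio $\tanh^2d(w,a)$, which proves (1).

With $\tau=\log\coth t$ we have $E'(t)=2\tau/\sinh\tau$. This increases strictly from $0$ to $2$ with $t$. Distance from a point is geodesically convex in the hyperbolic plane, so (2) follows.

For (3), a M\"obius change of variable reduces the claim to $b=0$ and $0\le a<1$. Put $\gamma=\sqrt{1-a^2}$. From $(\zeta-a)/(1-a\zeta)=-a+\gamma^2\zeta/(1-a\zeta)$ we obtain
$$
\langle\phi^a_l,z^{-k}\rangle=\gamma\sum_j\binom lj\binom kj(-a)^{l-j}a^{k-j}\gamma^{2j}.
$$
The sum is the coefficient of $u^lv^k$ in $(-au+\gamma v)^l(\gamma u+av)^k$. This linear substitution preserves the Gaussian inner product on polynomials on $\mathbb C^2$, in which monomials are orthogonal. The sum is thus a diagonal entry of a unitary matrix. Its modulus is at most $1$, with equality for $k=l=0$.
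\end{proof}

\begin{theorem}\label{main}
(Uncertainty Principle) Let $a_1,\ldots,a_n\in\D$ be distinct, and let $\lambda_j>0$ with $\sum\lambda_j=1$. Every $H\in H_2$ with $\|H\|=1$ satisfies
\begin{equation}\label{UP}
\sum_{j=1}^n\lambda_j\Ent_{a_j}(H)\ \ge\ M:=\min_{w\in\D}\sum_{j=1}^n\lambda_jE(d(w,a_j)).
\end{equation}
Equality holds for $H=K_w$ when $w$ attains the minimum. If $n\ge2$, this $w$ is unique, and the unimodular multiples of $K_w$ are the only cases of equality with $\sum k^2|h_k|^2<\infty$. In particular they are the only rational ones.
\end{theorem}
\noindent{\bf Proof:} See Appendix A.

\medskip
The minimization over $H_2$ is thereby reduced to a geodesically convex problem for one pole. Since the poles and weights are arbitrary, all these inequalities can be combined into one statement.

\begin{theorem}\label{dom}
(Simultaneous Comparison) For every $H\in H_2$ with $\|H\|=1$ there is $w\in\D$ such that
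$$
\Ent_a(K_w)\le\Ent_a(H)\qquad\text{for all }a\in\D .
$$
If $H$ has a real impulse response, then $w$ can be chosen real.
\end{theorem}
\noindent{\bf Proof:} See Appendix A.

\begin{theorem}\label{pair}
(Pairs of Bases) Let $a\ne b$ be poles in $\D$, and put $r=d(a,b)$ and $\mu=1/\cosh r$. Let $\|H\|=1$, $\alpha=\alpha^a(H)$ and $\beta=\alpha^b(H)$.

(1) If $\Ent(\alpha)=E(t_1)$ and $\Ent(\beta)=E(t_2)$, then $t_1+t_2\ge r$. Every pair $t_1,t_2\ge0$ with $t_1+t_2=r$ is attained.

(2) We have
\begin{equation}\label{pairbound}
\|\alpha\|_\eff+\|\beta\|_\eff\ge\frac{c(\mu)}\mu,\qquad
c(\mu)=\frac{(1+\mu)^{(1+\mu)/(2\mu)}}{(1-\mu)^{(1-\mu)/(2\mu)}} .
\end{equation}
Equality holds for $H=K_w$ with $w$ the hyperbolic midpoint of $a$ and $b$. The function $c$ decreases on $(0,1)$ from $e$ to $2$.

(3) If $\alpha,\beta\in l_1$, then (\ref{XCZ}) holds for every $\varepsilon>0$ with $c(\mu)$ in place of $2$.
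\end{theorem}
\noindent{\bf Proof:} See Appendix A.

\begin{remark}
(a) Some restriction on the bases is necessary. Apply the normalized Walsh--Hadamard matrix to consecutive blocks of $4^m$ pulses. The result is an ORF basis whose coherence with the pulse basis is $2^{-m}$. The normalized indicator of an $m$-dimensional subspace of $\mathbb F_2^{2m}$, the analogue of the comb in [1], has $\|\alpha\|_\eff+\|\beta\|_\eff=2/\mu$.

(b) We do not claim that $c(\mu)$ is optimal in part (3). The power of $\mu$ is optimal there. For the midpoint system, (\ref{kernel}) gives $\sum_{k\ge K}|\alpha_k|=e^{r/2}\tanh^K(r/2)\le\sqrt{2/\mu}\,e^{-\mu K}$, and the same holds for $\beta$. For $0<\varepsilon<1$, both $\varepsilon$-0 norms are therefore at most $1+\mu^{-1}\log(\varepsilon^{-1}\sqrt{2/\mu})$.
\end{remark}

\begin{remark}
Theorem \ref{main} is stronger than all the pairwise bounds together. Take equal weights and $n\ge2$ equally spaced poles on the circle $|a|=\tanh t$, $t>0$. By symmetry the convex function in (\ref{UP}) has zero gradient at $w=0$, so $M=E(t)$. For $n=3$ the common distance $r$ between the poles satisfies $\sinh r=\frac{\sqrt3}2\sinh2t$. Theorem \ref{pair} would allow all three entropies to equal $E(r/2)<E(t)$. The gap tends to $\log(2/\sqrt3)$ as $t\to\infty$.
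\end{remark}

\begin{remark}
The bound extends to some bases with several poles. Let $B$ be a nonconstant rational inner function in $H_2$, and let $g_1,\ldots,g_q$ be an orthonormal basis of $H_2\ominus BH_2$. The map $(H_i)\mapsto\sum_i g_iH_i(1/B)$ is unitary from $H_2^q$ onto $H_2$. Hence $\{g_i\phi^a_k(1/B)\}_{i,k}$ is an ORF basis for each $a$. The entropy in this basis is
$$
\sum_i\eta(\|H_i\|^2)+\sum_{H_i\ne0}\|H_i\|^2\Ent_a(H_i/\|H_i\|).
$$
For fixed $B$ and $g_i$, the inequality (\ref{UP}) therefore holds for these bases, with equality at $g_1K_w(1/B)$.
\end{remark}

\section{Operator form of a change of Laguerre basis}

On $L^2(\mathbb R)$ let $Q$ be multiplication by $x$, and put
$$
P=-i\frac d{dx},\qquad A=\frac{Q+iP}{\sqrt2},\qquad N=A^*A .
$$
The Hermite functions $\chi_k$ satisfy $A\chi_k=\sqrt k\,\chi_{k-1}$ and $N\chi_k=k\chi_k$. For $\alpha\in l_2$, let $\diag(\alpha)$ be the operator $\chi_k\mapsto\alpha_k\chi_k$.

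We identify a Hilbert--Schmidt operator $T$ with its kernel $T(x,y)\in L^2(\mathbb R^2)$, and $\|T\|$ denotes the Hilbert--Schmidt norm. The operations $x,\,-i\partial_x,\,y,\,-i\partial_y$ on kernels are
$$
L_1T=QT,\qquad L_2T=PT,\qquad L_3T=TQ,\qquad L_4T=-TP .
$$
Let $\Lambda=\sum_mL_m^2$, and let $\cD_k$ be the domain of $\Lambda^{k/2}$ with its graph norm. It consists of the $T$ for which every product of at most $k$ of the $L_m$, applied to $T$, is in $L^2$. In terms of the Hermite matrix entries,
\begin{equation}\label{energy}
\|\Lambda^{1/2}T\|^2=\sum_m\|L_mT\|^2=2\sum_{k,l}(k+l+1)|\langle T\chi_l,\chi_k\rangle|^2 .
\end{equation}
In particular $\cD_1$ is compactly embedded in $L^2(\mathbb R^2)$.

Write $[L_m,L_{m'}]=i\Omega_{mm'}$. The generator of rotations between two copies of $\mathbb R^2$ is
$$
\cJ=\sum_{m,m'}\Omega_{mm'}L_m\otimes L_{m'}=L_1\otimes L_2-L_2\otimes L_1+L_3\otimes L_4-L_4\otimes L_3 .
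$$
It commutes with $\Lambda\otimes I+I\otimes\Lambda$. For $T,T'\in\cD_1$ it acts as a commutator:
\begin{equation}\label{J}
\cJ(T\otimes T')=[J,T\otimes T'],\qquad J=Q\otimes P-P\otimes Q=i(A\otimes A^*-A^*\otimes A).
\end{equation}

For $a=e^{i\theta}\tanh t$ define a unitary map $U_a$ of $L^2(\mathbb R^2)$ by
\begin{gather*}
U_aT=e^{i\theta N}B_t(e^{-i\theta N}T),\\
(B_tT)(x,y)=T(x\cosh t+y\sinh t,\ x\sinh t+y\cosh t).
\end{gather*}
In quantum optics this is the two-mode squeezing operator.

\begin{lemma}\label{lift}
(1) $U_a\diag(\alpha^0(H))=\diag(\alpha^a(H))$ for every $H\in H_2$.

(2) Conjugation by $U_a$ maps the real span of $L_1,\ldots,L_4$ onto itself. The maps $U_a^{\pm1}$ are bounded on each $\cD_k$, and $U_a\otimes U_a$ commutes with $\cJ$.

(3) The singular values of $U_aT$ do not change when $T$ is replaced by $e^{i\varphi N}Te^{-i\varphi N}$, $\varphi\in\mathbb R$, or by $\exp(i\sum\xi_mL_m)T$, $\xi\in\mathbb R^4$.
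\end{lemma}

\begin{proof}
By Mehler's formula, the kernel of $w^N$ for $-1<w<1$ is
$$
\frac1{\sqrt{\pi(1-w^2)}}\exp\left(-\frac{\tau(x+y)^2}4-\frac{(x-y)^2}{4\tau}\right),\qquad\tau=\frac{1-w}{1+w}.
$$
The map $B_t$ replaces $\tau$ in the exponent by $e^{2t}\tau$. For $a=\tanh t$ this gives
$$
B_t(w^N)=\frac{\sqrt{1-a^2}}{1-aw}\left(\frac{w-a}{1-aw}\right)^N,
$$
which agrees with (\ref{kernel}). These $K_w$ span a dense subspace of $H_2$, so (1) holds for $\theta=0$. The general case follows from $\phi^a_k(z)=e^{-ik\theta}\phi^{|a|}_k(e^{-i\theta}z)$.

Conjugation by $B_t$ acts linearly on the coordinates and on the derivatives, and conjugation by $e^{i\theta N}$ rotates $(Q,P)$. Thus $U_a^*L_mU_a=\sum_{m'}S_{mm'}L_{m'}$ for a real matrix $S$. Commutators are preserved, so $S\Omega S^T=\Omega$. Since $\Omega^{-1}=-\Omega$, also $S^T\Omega S=\Omega$. This proves (2).

The generator of $T\mapsto e^{i\varphi N}Te^{-i\varphi N}$ is $\frac12(x^2-y^2-\partial_x^2+\partial_y^2)$, which is invariant under $B_t$. This group therefore commutes with $U_a$. By (2), $U_a\exp(i\sum\xi_mL_m)=\exp(i\sum\xi'_mL_m)U_a$ for some real $\xi'$. In both cases $U_aT$ is only multiplied on the left and on the right by unitary operators.
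\end{proof}

\section{The lower bound of the weighted entropy of operators}

For $T\in\cD_1$ with singular values $\sigma_i$, put $\Ent(T)=\sum_i\eta(\sigma_i^2)$. Thus $\Ent(\diag(\alpha))=\Ent(\alpha)$. Fix poles and weights as in Theorem \ref{main}, and write $U_j=U_{a_j}$.

\begin{theorem}\label{op}
Every $T\in\cD_1$ with $\|T\|=1$ satisfies
$$
\sum_{j=1}^n\lambda_j\Ent(U_jT)\ge M,
$$
where $M$ is the constant in (\ref{UP}).
\end{theorem}

\begin{remark}
Only diagonal operators come from transfer functions. The larger class is essential to the proof, because a minimizer $T$ will be varied in the directions $L_mT$. These are off-diagonal when $T$ is diagonal.
\end{remark}

\section{Proof of Theorem \ref{op}}

Write $T=\sum_i\sigma_i\langle\,\cdot\,,f_i\rangle e_i$, allowing $\sigma_i=0$, where the nonzero $e_i$ and the nonzero $f_i$ each form an orthonormal basis. Zero vectors are used only to give the two families the same index set when $\dim\ker T\ne\dim\ker T^*$. For another operator $V$ put $V_{ij}=\langle Vf_j,e_i\rangle$. Define
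\begin{gather*}
\Phi(T)=\Ent(T)+\|T\|^2,\qquad \kappa(T)=-T\log(T^*T),\\
\cV_T=\operatorname{span}_{\mathbb C}\{L_1T,\ldots,L_4T\},\qquad
\cL_T(V)=\sum_{i,j}\eta[\sigma_i^2,\sigma_j^2]\,|V_{ij}|^2\quad(V\in\cV_T).
\end{gather*}
Here $\kappa(T)$ vanishes on $\ker T$, and $\eta[p,q]=(\eta(p)-\eta(q))/(p-q)$ with $\eta[p,p]=\eta'(p)$. If $V\in\cV_T$ and $\sigma_i=\sigma_j=0$, then $V_{ij}=0$, and such terms are omitted.

If $q,q'$ are Hermitian forms on finite-dimensional Hilbert spaces, $q\oplus q'$ denotes the form of the operator $q\otimes I+I\otimes q'$ on their tensor product.

We need the first two variations of the entropy and an inequality for two copies. They are stated next and proved in Appendices B and C.

\begin{theorem}\label{var}
(1) On bounded subsets of $\cD_1$, the entropy is finite and continuous in the Hilbert--Schmidt norm. For $T,V\in\cD_1$, the operator $\kappa(T)$ is Hilbert--Schmidt and
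$$
\frac d{dt}\Phi(T+tV)\Big|_{t=0}=2\RE\langle V,\kappa(T)\rangle .
$$

(2) Let $T\in\cD_2$ and $\|T\|=1$. Then $\kappa(T)\in\cD_1$. For $V\in\cV_T$ the series $\cL_T(V)$ converges absolutely, and as $\rho\to0$,
$$
\frac1{2\pi}\int_0^{2\pi}\Phi(T+\rho e^{i\varphi}V)\,d\varphi\le\Phi(T)+\rho^2\cL_T(V)+o(\rho^2).
$$
\end{theorem}

\begin{theorem}\label{two}
Let $T,T'\in\cD_2$ have unit norm and singular values $\sigma_i,\sigma'_k$. Put $Z=\cJ(T\otimes T')\in\cV_T\otimes\cV_{T'}$. Then
$$
\Delta(T,T'):=\RE\big\langle\cJ\big(\kappa(T)\otimes T'+T\otimes\kappa(T')\big),Z\big\rangle-(\cL_T\oplus\cL_{T'})(Z)\ \ge\ 0 .
$$
If $\Delta(T,T')=0$, then the entry $Z_{ij,kl}=\langle Z(f_j\otimes f'_l),e_i\otimes e'_k\rangle$ vanishes whenever $\sigma'_k\sigma'_l>0$ and $\sigma_i\sigma'_l\ne\sigma_j\sigma'_k$.
\end{theorem}

For $\delta\ge0$ consider the penalized problem
$$
(P_\delta):\quad M_\delta=\inf\Big\{\sum_j\lambda_j\Ent(U_jT)+\delta\|\Lambda^{1/2}T\|^2:\ T\in\cD_1,\ \|T\|=1\Big\}.
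$$
We call a minimizer \emph{regular} if $T\in\cD_2$ and $\langle L_mT,T\rangle=0$ for all $m$.

\begin{lemma}\label{min}
(1) For $\delta>0$, the problem $(P_\delta)$ has a minimizer, and every minimizer is regular.

(2) Let $\delta\ge0$, and let $T,T'$ be regular minimizers of $(P_\delta)$. Then $\Delta(U_jT,U_jT')=0$ for every $j$. If $\delta>0$, then also $\cJ(T\otimes T')=0$.
\end{lemma}

\begin{proof}
Let $W\in\cD_1$ and $\nu=\|W\|^2>0$. Conjugation by $\exp(i\sum\xi_mL_m)$ adds arbitrary real constants to the $L_m$. We can therefore normalize $W$ and move its four means to zero. By Lemma \ref{lift}(3) and the definition of $M_\delta$,
\begin{equation}\label{hom}
\sum_j\lambda_j\Phi(U_jW)+\delta\|\Lambda^{1/2}W\|^2\ \ge\ M_\delta\nu+\eta(\nu)+\nu+\frac\delta\nu\sum_m\langle L_mW,W\rangle^2 .
\end{equation}
Note that $\eta(\nu)+\nu$ has derivative zero at $\nu=1$.

For $\delta>0$, a minimizing sequence is bounded in $\cD_1$, because the entropy of a unit operator is nonnegative. The compact embedding, Theorem \ref{var}(1) and lower semicontinuity of the penalty give a minimizer. By (\ref{hom}), the means of any minimizer vanish.

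For every $\delta\ge0$, the first variation of (\ref{hom}) at a minimizer $T$ gives, in the weak sense,
\begin{equation}\label{EL}
\sum_j\lambda_jU_j^*\kappa(U_jT)+\delta\Lambda T=M_\delta T .
\end{equation}
If $\delta>0$, this shows that $\Lambda T$ is Hilbert--Schmidt, so $T\in\cD_2$. This proves (1). Theorem \ref{var}(2) and (\ref{EL}) then show that $T\in\cD_3$ when $\delta>0$.

Now let $T$ be a regular minimizer and $V\in\cV_T$. Then $V\perp T$, and $U_j$ maps $\cV_T$ unitarily onto $\cV_{U_jT}$. For $W=T+\rho e^{i\varphi}V$ we have
$$
\nu=1+\rho^2\|V\|^2,\qquad\langle L_mW,W\rangle=2\rho\RE\big(e^{i\varphi}\langle V,L_mT\rangle\big)+O(\rho^2).
$$
Average (\ref{hom}) over $\varphi$ and apply Theorem \ref{var}(2). The terms of order $\rho^2$ give
\begin{equation}\label{levi}
\begin{split}
q_T(V)&:=\sum_j\lambda_j\cL_{U_jT}(U_jV)+\delta\|\Lambda^{1/2}V\|^2-M_\delta\|V\|^2\\
&\ \ge\ 2\delta\sum_m|\langle V,L_mT\rangle|^2 .
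\end{split}
\end{equation}
Thus $q_T$ is a positive semidefinite Hermitian form on $\cV_T$. It is positive definite if $\delta>0$, since the $L_mT$ span $\cV_T$.

Put $Z=\cJ(T\otimes T')$. We use the definition of $\Delta$, the commutation of $\cJ$ with $U_j\otimes U_j$, and (\ref{EL}) for both $T$ and $T'$. This gives
\begin{align*}
&\sum_j\lambda_j\Big[(\cL_{U_jT}\oplus\cL_{U_jT'})\big((U_j\otimes U_j)Z\big)+\Delta(U_jT,U_jT')\Big]\\
&\qquad=\RE\big\langle\cJ\big(2M_\delta-\delta(\Lambda\otimes I+I\otimes\Lambda)\big)(T\otimes T'),Z\big\rangle\\
&\qquad=2M_\delta\|Z\|^2-\delta\big\langle(\Lambda\otimes I+I\otimes\Lambda)Z,Z\big\rangle .
\end{align*}
The terms containing $\Lambda$ are absent for $\delta=0$. For $\delta>0$ the last step is justified by $T,T'\in\cD_3$. Rearranging,
$$
(q_T\oplus q_{T'})(Z)+\sum_j\lambda_j\Delta(U_jT,U_jT')=0 .
$$
By (\ref{levi}) and Theorem \ref{two} every term is nonnegative, so every term is zero. For $\delta>0$ the first form is positive definite, and hence $Z=0$.
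\end{proof}

\noindent{\bf Proof of Theorem \ref{op}.}
Let $\delta>0$ and let $T$ minimize $(P_\delta)$. By Lemma \ref{lift}(3) and (\ref{energy}), so does $T'=e^{i\varphi N}Te^{-i\varphi N}$ for every $\varphi$. Lemma \ref{min} gives $[J,T\otimes T']=0$. Conjugating the second factor back and using (\ref{J}), we obtain
$$
[\,e^{-i\varphi}A\otimes A^*-e^{i\varphi}A^*\otimes A,\ T\otimes T\,]=0\qquad\text{for all }\varphi .
$$
Hence $A^*T\otimes AT=TA^*\otimes TA$. Since $A^*$ is injective, $A^*T\ne0$ and $TA\ne0$. There is therefore $w\in\mathbb C$ such that
$$
AT=w\,TA,\qquad TA^*=w\,A^*T .
$$
For the Hermite entries $t_{kl}=\langle T\chi_l,\chi_k\rangle$ these relations give
$$
t_{k+1,0}=t_{0,l+1}=0,\qquad\sqrt{k+1}\;t_{k+1,l+1}=w\sqrt{l+1}\;t_{kl}.
$$
So $T=t_{00}w^N$ with $|w|<1$. Up to a unimodular factor, $T=\diag(\alpha^0(K_w))$. Lemmas \ref{basic} and \ref{lift} now yield
$$
M_\delta\ge\sum_j\lambda_jE(d(w,a_j))\ge M .
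$$
Thus $\sum_j\lambda_j\Ent(U_jW)+\delta\|\Lambda^{1/2}W\|^2\ge M$ for every unit $W\in\cD_1$. Letting $\delta\to0$ proves the theorem. \hfill$\Box$

\section{Conclusion}

In the sense of coefficient entropy, first-order systems are the sparsest transfer functions for all Laguerre bases at once. This determines the optimal lower bound for every weighted finite family of such bases. For a pair it raises the coherence bound $2/\mu$ to $c(\mu)/\mu$, which is attained and is asymptotic to $e/\mu$.

Two questions remain open here. The equality cases were classified only under $\sum k^2|h_k|^2<\infty$, although the inequality holds in all of $H_2$. Also, the operator model depends on M\"obius changes of variable, so it does not decide whether the constant $2$ can be improved for arbitrary pairs of Takenaka--Malmquist bases.

\appendix
\section{Proof of Theorems \ref{main}, \ref{dom} and \ref{pair}}

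\noindent\textit{\textbf{Proof of Theorem \ref{main}.}}
The minimum defining $M$ exists, because the function is continuous and tends to infinity as $|w|\to1$. Lemma \ref{basic} gives equality for the corresponding $K_w$. If $\sum k|h_k|^2<\infty$, then $\diag(\alpha^0(H))\in\cD_1$, and (\ref{UP}) follows from Theorem \ref{op} and Lemma \ref{lift}(1).

\medskip\noindent\emph{Extension to $H_2$.}
We may assume that all $\Ent_{a_j}(H)$ are finite. Let $\Gamma_a$ be the self-adjoint operator on $H_2$ with $\Gamma_a\phi^a_k=\log(k+1)\phi^a_k$. By Lemma \ref{lift} and (\ref{energy}), the quadratic forms of $e^{\Gamma_a}$ and $e^{\Gamma_0}$ are comparable. Operator monotonicity of the logarithm shows that $\Gamma_a-\Gamma_0$ extends to a bounded operator.

Fix $0<\gamma<1$, and define probability vectors and quadratic forms by
$$
p^{(j)}_k=(1-\gamma)|\alpha^{a_j}_k(H)|^2+\frac\gamma{(k+1)(k+2)},\qquad
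F_j(G)=\sum_k|\alpha^{a_j}_k(G)|^2\log\frac1{p^{(j)}_k}.
$$
Then $0\le F_j(G)\le C_\gamma\|(I+\Gamma_{a_j})^{1/2}G\|^2$. Gibbs' inequality gives $F_j(G)\ge\Ent_{a_j}(G)$ for unit $G$. The case already proved therefore implies
\begin{equation}\label{form}
\sum_j\lambda_jF_j(G)\ge M\|G\|^2
\end{equation}
for polynomials $G$ in $z^{-1}$. By continuity, (\ref{form}) holds on the domain of $\Gamma_0$, and in particular for $G_t=e^{-t\Gamma_0}H$, $t>0$.

Duhamel's formula reads
$$
G_t-e^{-t\Gamma_a}H=\int_0^te^{-s\Gamma_a}(\Gamma_a-\Gamma_0)e^{-(t-s)\Gamma_0}H\,ds .
$$
For $0<s\le1$ the operator norm of $(I+\Gamma_a)^{1/2}e^{-s\Gamma_a}$ is at most $s^{-1/2}$. Hence $F_j(G_t-e^{-t\Gamma_{a_j}}H)=O(t)$. Moreover
$$
F_j(e^{-t\Gamma_{a_j}}H)\le F_j(H)\le\Ent_{a_j}(H)-\log(1-\gamma).
$$
Apply the triangle inequality for $F_j^{1/2}$ in (\ref{form}) with $G=G_t$. Letting $t\to0$ and then $\gamma\to0$ proves (\ref{UP}).

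\medskip\noindent\emph{Equality.}
Let $n\ge2$, and let $H$ give equality with $\sum k^2|h_k|^2<\infty$. Choose any minimizing $w$. By Theorem \ref{op} we have $M_0=M$. Diagonal operators have zero means, so $\diag(\alpha^0(H))$ and $\diag(\alpha^0(K_w))$ are regular minimizers of $(P_0)$.

Fix $j$ with $a_j\ne w$. Put $\alpha=\alpha^{a_j}(H)$ and $\alpha'=\alpha^{a_j}(K_w)$, so that $\alpha'_k=\alpha'_0v^k$ with $0<|v|<1$. Lemma \ref{min} gives $\Delta(\diag(\alpha),\diag(\alpha'))=0$. The singular vectors are Hermite functions up to phases, and by (\ref{J}) the corresponding $Z$ satisfies
$$
|Z_{k\,(k+1),\,1\,0}|=\sqrt{k+1}\,|\alpha'_0|\,|\alpha_{k+1}-v\alpha_k| .
$$
By the last assertion of Theorem \ref{two}, for every $k$,
\begin{equation}\label{alt}
\alpha_{k+1}=v\alpha_k\qquad\text{or}\qquad|\alpha_k|=|v|\,|\alpha_{k+1}| .
\end{equation}
In either case $|\alpha_{k+1}|\ge|v||\alpha_k|$, and $\alpha_k=0$ forces $\alpha_{k+1}=0$. Thus $\alpha_0\ne0$. With $\alpha_{-1}=0$, the numbers
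$$
\pi_k=\frac{|\alpha_k|^2-|v|^2|\alpha_{k-1}|^2}{1-|v|^2}
$$
form a probability vector with $\pi_0>0$, and $(|\alpha_k|^2)$ is the convolution of $\pi$ with $(|\alpha'_k|^2)$. It is therefore a mixture of shifts of $(|\alpha'_k|^2)$. Strict concavity of $\eta$ gives $\Ent(\alpha)\ge\Ent(\alpha')$, with equality only if $\pi_0=1$.

We have shown that $\Ent_{a_j}(H)\ge\Ent_{a_j}(K_w)$ whenever $a_j\ne w$, and this is trivial if $a_j=w$. The weighted sums agree, so equality holds for each $j$. Since $n\ge2$, some $a_j$ differs from $w$. For that $j$ we get $\pi_0=1$, so $|\alpha_{k+1}|=|v||\alpha_k|\ne0$ for all $k$. This excludes the second alternative in (\ref{alt}). Hence $\alpha_k=\alpha_0v^k$, and $H$ is a unimodular multiple of $K_w$. Applying this to $H=K_{w'}$ for another minimizing $w'$ gives $w'=w$. \hfill$\Box$

\bigskip
\noindent\textit{\textbf{Proof of Theorem \ref{dom}.}}
Poles with $\Ent_a(H)=\infty$ impose no condition. For every other pole the set
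$$
C_a=\{w\in\D:E(d(w,a))\le\Ent_a(H)\}
$$
is compact. It suffices to show that finitely many of them, say $C_{a_1},\ldots,C_{a_n}$, have a common point. Consider
$$
Y=\{y\in\mathbb R^n:\text{ for some }w\in\D,\ y_j\ge E(d(w,a_j))\text{ for all }j\}.
$$
This set is closed, because sublevel sets of $E(d(\cdot,a_1))$ are compact. It is convex by Lemma \ref{basic}(2). If $(\Ent_{a_j}(H))_j\notin Y$, strict separation gives $\lambda\ne0$ with
$$
\sum_j\lambda_j\Ent_{a_j}(H)<\inf_{y\in Y}\sum_j\lambda_jy_j .
$$
All $\lambda_j$ are nonnegative, since $Y$ is preserved when a coordinate is increased. After dropping zero weights and normalizing, this contradicts (\ref{UP}).

If $H$ has real coefficients, then $\Ent_{\bar a}(H)=\Ent_a(H)$. The set of admissible $w$ is then invariant under conjugation. It is geodesically convex, so it contains the midpoint of $w$ and $\bar w$, which is real. \hfill$\Box$

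\bigskip
\noindent\textit{\textbf{Proof of Theorem \ref{pair}.}}
The pole $w$ of Theorem \ref{dom} satisfies $d(w,a)\le t_1$ and $d(w,b)\le t_2$, so $r\le t_1+t_2$. The systems $K_w$ with $w$ on the geodesic segment from $a$ to $b$ attain all pairs with $t_1+t_2=r$.

For (2) we may assume that both entropies are finite. By (1) and convexity of $E$,
$$
\|\alpha\|_\eff+\|\beta\|_\eff\ge2e^{(E(t_1)+E(t_2))/2}\ge2e^{E(r/2)},
$$
with equality at the midpoint. Substituting $\cosh^2(r/2)=(1+\mu)/(2\mu)$ and $\sinh^2(r/2)=(1-\mu)/(2\mu)$ gives $2e^{E(r/2)}=c(\mu)/\mu$. The monotonicity and the limits of $c$ follow from (\ref{pairbound}) and
$$
\log c(\mu)=1-\sum_{k\ge1}\frac{\mu^{2k}}{2k(2k+1)} .
$$
Part (3) follows from (2) and (\ref{compare}). \hfill$\Box$

\section{Proof of Theorem \ref{var}}

The finite-dimensional variation formulas appear in [19]. The additional difficulty here is that singular values accumulate at zero. We handle it by an integral representation.

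List the singular values of $T\in\cD_1$ in decreasing order as $s_0,s_1,\ldots$ Ky Fan's principle and (\ref{energy}) give
$$
\sum_k(k+1)s_k^2\le\tr\big((N+I)TT^*\big)\le\tfrac12\|\Lambda^{1/2}T\|^2 .
$$
Consequently
\begin{equation}\label{sv}
s_k\le\|\Lambda^{1/2}T\|/(k+1).
\end{equation}
So $\Ent(T)$ and $\|\kappa(T)\|$ are finite. Singular values are continuous in the Hilbert--Schmidt norm, and dominated convergence gives the continuity claimed in (1).

For $x\ge0$,
$$
\eta(x)+x=\int_0^\infty\Big[\log\Big(1+\frac xs\Big)-\frac x{1+s}\Big]ds,
$$
since both sides vanish at $0$ and have derivative $-\log x$. By (\ref{sv}) we may sum this over $x=s_k^2$, which gives
$$
\Phi(T)=\int_0^\infty u_s(T)\,ds,\qquad u_s(T)=\log\det\Big(I+\frac{T^*T}s\Big)-\frac{\|T\|^2}{1+s}.
$$
Each $u_s$ is smooth on the Hilbert--Schmidt class. Its derivative in the direction $V$ is $2\RE\langle V,G_s(T)\rangle$, where
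$$
G_s(T)=T(s+T^*T)^{-1}-\frac T{1+s}=\frac{T(I-T^*T)(s+T^*T)^{-1}}{1+s}.
$$
For $s\ge1$, both $G_s$ and its derivative are $O(s^{-2})$ on bounded sets. For $s<1$ we have
$$
\|T(s+T^*T)^{-1}\|^2=\sum_k\frac{s_k^2}{(s+s_k^2)^2}\le s^{-7/4}\sum_ks_k^{3/2}.
$$
Hence $\|G_s\|=O(s^{-7/8})$ uniformly on bounded subsets of $\cD_1$. We can differentiate under the integral, and $\int_0^\infty G_s(T)\,ds=\kappa(T)$. This proves (1).

Now let $T\in\cD_2$ have unit norm. Summing over $\sigma_i>0$ and using (\ref{sv}),
\begin{align*}
\|(N+I)^{1/2}\kappa(T)\|^2&=\sum_i\sigma_i^2\log^2(\sigma_i^2)\,\langle(N+I)e_i,e_i\rangle\\
&\le\Big(\sum_i\sigma_i^2\log^4(\sigma_i^2)\Big)^{1/2}\|(N+I)T\|<\infty .
\end{align*}
The same estimate applies to $T^*$, so $\kappa(T)\in\cD_1$.

We next claim that every $V\in\cV_T$ satisfies
\begin{equation}\label{logsum}
\sum_{i,j}|V_{ij}|^2\big(1+|\log(\sigma_i+\sigma_j)|\big)<\infty .
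\end{equation}
For $V=QT$ only the terms with $\sigma_j>0$ occur. Since $\sigma_j\le\sigma_i+\sigma_j\le2$, the sum is at most a constant times $\|QT\|^2+\|Q\kappa(T)\|^2$. The operators $PT$, $TQ$ and $TP$ are treated in the same way, which proves (\ref{logsum}). For $p\ge q\ge0$ with $p>0$ we have $-\log p-1\le\eta[p,q]\le-\log p$. Thus $\cL_T(V)$ converges absolutely.

Put
$$
m_s(\rho)=\frac1{\rho^2}\left[\frac1{2\pi}\int_0^{2\pi}u_s(T+\rho e^{i\varphi}V)\,d\varphi-u_s(T)\right].
$$
As $\rho\to0$, this tends to $\partial_\zeta\partial_{\bar\zeta}u_s(T+\zeta V)$ at $\zeta=0$. Using $I-T(s+T^*T)^{-1}T^*=s(s+TT^*)^{-1}$, we find
\begin{equation}\label{limit}
\lim_{\rho\to0}m_s(\rho)=\sum_{i,j}|V_{ij}|^2\left[\frac s{(s+\sigma_i^2)(s+\sigma_j^2)}-\frac1{1+s}\right].
\end{equation}
The integral of the bracket over $(0,\infty)$ is $\eta[\sigma_i^2,\sigma_j^2]$. It remains to bound $m_s(\rho)$ from above by an integrable function of $s$ independent of $\rho\le1$. For $s\ge1$ we already have the bound $O(s^{-2})$. For $s<1$ we use the following lemma.

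\begin{lemma}\label{carleman}
For Hilbert--Schmidt $T,W$ and $s>0$,
$$
u_s(T+W)+u_s(T-W)-2u_s(T)\le2\sum_{i,j}\frac{|W_{ij}|^2}{\sqrt{(s+\sigma_i^2)(s+\sigma_j^2)}} .
$$
\end{lemma}

\begin{proof}
By taking finite sections in the singular bases, it is enough to treat square matrices. The term $-\|T\|^2/(1+s)$ is concave and may be dropped. Put
$$
\widehat T=\begin{bmatrix}0&T\\T^*&0\end{bmatrix},\qquad R=(s+\widehat T^2)^{1/4}.
$$
Then $\det(s+T^*T)=|\det(\widehat T-i\sqrt s)|$, and $\widehat T-i\sqrt s=ROR$ with $O$ unitary. Let $X=O^*R^{-1}\widehat WR^{-1}$. The inequality $\log x\le x-1$, applied to the eigenvalues of $(I\pm X)^*(I\pm X)$, gives
$$
\log\frac{\det(s+(T\pm W)^*(T\pm W))}{\det(s+T^*T)}=\log|\det(I\pm X)|\le\pm\RE\tr X+\tfrac12\|X\|^2 .
$$
Add the two inequalities. The resulting bound $\|X\|^2=\|R^{-1}\widehat WR^{-1}\|^2$ is the right side of the lemma.
\end{proof}

By Lemma \ref{carleman},
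$$
m_s(\rho)\le\sum_{i,j}\frac{|V_{ij}|^2}{\sqrt{(s+\sigma_i^2)(s+\sigma_j^2)}} .
$$
The integral of the right side over $0<s<1$ is
$$
2\sum_{i,j}|V_{ij}|^2\log\frac{\sqrt{1+\sigma_i^2}+\sqrt{1+\sigma_j^2}}{\sigma_i+\sigma_j},
$$
which is finite by (\ref{logsum}). The same bounds justify termwise integration of (\ref{limit}). The reverse Fatou lemma now gives
$$
\limsup_{\rho\to0}\int_0^\infty m_s(\rho)\,ds\le\cL_T(V),
$$
which proves (2). \hfill$\Box$

\section{Proof of Theorem \ref{two}}

Put $\ell(u)=-2u\log u$, with $\ell(0)=0$. The theorem reduces to the following scalar inequality. Its last step, the convexity of $x\coth x$, is the inequality of [19, Lemma 6] for positive arguments.

\begin{lemma}\label{scalar}
Let $a,b,c,d\ge0$ with $a+b>0$ and $c+d>0$, and let $X,Y\in\mathbb C$. Put
$$
u=ac,\quad v=bd,\quad z_1=Xv+Yu,\quad z_2=Xu+Yv,\quad\omega=|z_1|^2+|z_2|^2 .
$$
Then
$$
\RE\big[(X\ell(v)+Y\ell(u))\bar z_1+(X\ell(u)+Y\ell(v))\bar z_2\big]\ge\big(\eta[a^2,b^2]+\eta[c^2,d^2]\big)\omega .
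$$
The inequality is strict if $\omega>0$, $cd>0$ and $ad\ne bc$.
\end{lemma}

\begin{proof}
Suppose first that $a,b,c,d>0$. Put $x=\log(a/b)$, $y=\log(c/d)$ and $g(x)=x\coth x$, with $g(0)=1$. Direct calculation gives
\begin{gather*}
\eta[a^2,b^2]+\eta[c^2,d^2]=-\log(uv)-g(x)-g(y),\\
\omega=(|X|^2+|Y|^2)(u-v)^2+2uv|X+Y|^2 .
\end{gather*}
We also have
$$
X\ell(v)+Y\ell(u)=-\log(uv)\,z_1+\log(u/v)\,(Xv-Yu),
$$
together with the identity obtained by exchanging $u$ and $v$. The left side of the lemma therefore equals
\begin{align*}
&-\omega\log(uv)-(|X|^2+|Y|^2)(u^2-v^2)\log(u/v)\\
&\qquad=-\omega\log(uv)-2g\big(\tfrac{x+y}2\big)(|X|^2+|Y|^2)(u-v)^2\\
&\qquad\ge-\omega\log(uv)-2g\big(\tfrac{x+y}2\big)\,\omega .
\end{align*}
So the left side exceeds the right side by at least
\begin{equation}\label{gap}
\big[g(x)+g(y)-2g\big(\tfrac{x+y}2\big)\big]\,\omega .
\end{equation}
The function $g$ is strictly convex, since $g''(x)=2(x\coth x-1)/\sinh^2x>0$ for $x\ne0$. Hence the bracket is nonnegative, and it is positive unless $ad=bc$.

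Both sides of the lemma are continuous on the region $a+b>0$, $c+d>0$. The inequality therefore extends to zero values. For fixed $y$ and $x\to\pm\infty$, the bracket in (\ref{gap}) tends to $g(y)\mp y>0$. This gives strictness when $cd>0$ and one of $a,b$ is zero.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{two}.}}
If $\sigma_i>0$, then $e_i$ and $f_i$ lie in the domains of $Q$ and $P$. Define
$$
Q_{ij}=\begin{cases}\langle Qe_j,e_i\rangle,&\sigma_j>0,\\ \langle e_j,Qe_i\rangle,&\sigma_i>0,\\ 0,&\sigma_i=\sigma_j=0.\end{cases}
$$
The first two cases agree when both apply, and the matrix is Hermitian. Define $P_{ij}$ in the same way, and define $\widetilde Q_{ij},\widetilde P_{ij}$ using the $f_i$. Primes refer to $T'$. Then $(QT)_{ij}=Q_{ij}\sigma_j$ and $(TQ)_{ij}=\sigma_i\widetilde Q_{ij}$, and likewise for $P$. By (\ref{J}),
$$
Z_{ij,kl}=X\,\sigma_j\sigma'_l+Y\,\sigma_i\sigma'_k,
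$$
where
$$
X=Q_{ij}P'_{kl}-P_{ij}Q'_{kl},\qquad Y=\widetilde P_{ij}\widetilde Q'_{kl}-\widetilde Q_{ij}\widetilde P'_{kl}.
$$
The operator $\kappa(T)$ is obtained from $T$ by replacing $\sigma_i$ with $\ell(\sigma_i)$, and $\ell(\sigma)\sigma'+\sigma\ell(\sigma')=\ell(\sigma\sigma')$. The corresponding entry of $\cJ(\kappa(T)\otimes T'+T\otimes\kappa(T'))$ is therefore $X\ell(\sigma_j\sigma'_l)+Y\ell(\sigma_i\sigma'_k)$. Moreover
$$
(\cL_T\oplus\cL_{T'})(Z)=\sum_{i,j,k,l}\big(\eta[\sigma_i^2,\sigma_j^2]+\eta[\sigma_k'^2,\sigma_l'^2]\big)|Z_{ij,kl}|^2 .
$$
By Theorem \ref{var}(2), $\Delta(T,T')$ is thus an absolutely convergent sum over $(i,j,k,l)$. Terms with $\sigma_i=\sigma_j=0$ or $\sigma'_k=\sigma'_l=0$ vanish.

Passing from $(i,j,k,l)$ to $(j,i,l,k)$ conjugates $X$ and $Y$ and exchanges $\sigma_i\sigma'_k$ with $\sigma_j\sigma'_l$. The sum of these two terms of $\Delta(T,T')$ is exactly the difference of the two sides in Lemma \ref{scalar}, with $(a,b,c,d)=(\sigma_i,\sigma_j,\sigma'_k,\sigma'_l)$. Hence $2\Delta(T,T')$ is a sum of nonnegative numbers. If it is zero, each of them is zero, and the strictness statement of Lemma \ref{scalar} gives the last assertion. \hfill$\Box$

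\end{document}
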